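# The cumulative likelihood filter: sharp thresholds for lossless screening under bounded odds-ratio variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a rank filter that fuses all dichotomizations of a covariate and the response by maximum likelihood. We compare its sure screening probability with that of an oracle who knows the model. Suppose that $d_n$ of $p$ variables are kept, that $t=\log(p/d_n)\to\infty$ with $t=o(n)$, and that one active variable is hidden among independent noise. Under a monotone likelihood ratio with bounded odds ratios, the filter's worst-case loss of probability tends to zero if $t\gg(\log n)^8(\log\log n)^6$. Below this order, the worst-case loss of every procedure tends to one. If the log odds ratios only have bounded variation, the threshold is $n^{2/3}(\log n)^2$. In both cases the filter attains the minimax order of the loss. Under monotonicity alone, the minimax loss always tends to one. Against marginal oracles, the upper bounds extend to many active variables and dependent covariates, provided that each noise variable is independent of the response.

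## 1 Introduction

Marginal screening (Fan and Lv, 2008) scores each covariate $X_1,\dots,X_p$ against a response $Y$ and keeps the $d_n$ best. From $n$ independent observations, it aims to retain the active set

$$S^*=\{j:\text{the law of }Y\text{ given }X_1,\dots,X_p\text{ depends on }X_j\},\qquad d=|S^*|\ge1.$$

The probability that it does so is the sure screening probability. We assume continuous marginal distributions, and write $U_j$ and $V$ for the probability integral transforms of $X_j$ and $Y$.

For a binary response, the Kolmogorov filter of Mai and Zou (2013) uses the Kolmogorov–Smirnov distance between the two classes. A continuous response must first be sliced, which discards information. The fused Kolmogorov filter (Mai and Zou, 2015) limits the damage by adding the scores of several slicings. Kim and Shin (2017) average over every dichotomization of the covariate. Their cumulative Kolmogorov filter (CKF) estimates

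$$K_j=\int_0^1\frac{\sup_v|P(U_j\le u,V\le v)-uv|}{u(1-u)}\,du.\tag{1}$$

This line of work seeks to minimize the loss of information, but its theorems do not measure that loss. Like those for more recent filters (e.g. Cheng, Li and Ke, 2026), they guarantee success when the signals are well above the noise level. They leave open whether a filter can match an oracle who knows the model and does not slice at all.

We call a filter *lossless* over a class of laws if, with the same $n$, $p$ and $d_n$, its sure screening probability is within $o(1)$ of the oracle's, uniformly over the class. This asks for more than an optimal rate or an optimal constant. Put $t=\log(p/d_n)$. In the bounded classes below, the oracle's probability moves from near zero to near one when $n$ changes by a factor $1+O(t^{-1/2})$. Even a filter of asymptotic efficiency one can therefore fail where the oracle succeeds.

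We propose the cumulative likelihood filter (CLF) and determine when lossless screening is possible. For one active variable among independent noise, with $t\to\infty$ and $t=o(n)$, the answer is as follows.

| Dependence of the active variable | CLF is lossless if | Every rule has worst-case loss $1-o(1)$ if |
|---|---|---|
| Monotone likelihood ratio, bounded odds ratios | $t\gg(\log n)^8(\log\log n)^6$ | $t\ll(\log n)^8(\log\log n)^6$ |
| Log odds ratios of bounded variation | $t\gg n^{2/3}(\log n)^2$ | $t\ll n^{2/3}(\log n)^2$ |
| Monotone likelihood ratio, no bound | never | always |

The first row covers the usual ultrahigh dimensional regime $t=n^\xi$ for every $0<\xi<1$. No smoothness is assumed.

## 2 Cumulative likelihood filter

Let $R_{ij}$ and $R_{i0}$ be the ranks of $X_{ij}$ and $Y_i$. Cutting $X_j$ at rank $k$ and $Y$ at rank $l$ gives a $2\times2$ table, whose departure from independence is

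$$D_{kl}=\#\{i:R_{ij}\le k,\ R_{i0}\le l\}-kl/n.$$

The CKF statistic is $\hat K_j=n^{-1}+\sum_{k=1}^{n-1}\max_l|D_{kl}|/\{k(n-k)\}$. We let the data choose the weights of all the tables. Fix $M\ge1$ and define

$$\hat\Lambda_j=\sup_\theta\Big\{\sum_{i=1}^n\theta(R_{ij},R_{i0})-\frac1n\sum_{a,b=1}^n\big(e^{\theta(a,b)}-1\big)\Big\},\qquad\theta(a,b)=f_a+g_b+\sum_{k<a,\,l<b}w_{kl}.\tag{2}$$

Here $f$ and $g$ are free and $\sum|w_{kl}|\le M$. The *monotone* version also requires all $w_{kl}$ to have the same sign, and the *general* version does not. The CLF selects the set $\hat S(d_n)$ of the $d_n$ variables with the largest $\hat\Lambda_j$.

The data enter (2) only through $\sum w_{kl}D_{kl}$. Computing it takes one concave maximization, or two in the monotone version. With $w\ge0$ and $M=\infty$, this is the empirical likelihood problem that Mösching and Dümbgen (2024) solve to estimate a totally positive law. The bound on $\sum|w_{kl}|$ is a variation constraint of the kind used by Benkeser and van der Laan (2016) and Fang, Guntuboyina and Sen (2021).

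We next define the population classes. For a signed measure $\mu$, let $|\mu|$ be its total variation norm and let $F_\mu(u,v)=\mu([0,u]\times[0,v])$. For finite $\mu$ on $(0,1)^2$, there are bounded functions $f,g$ such that

$$c_\mu(u,v)=\exp\{f(u)+g(v)+F_\mu(u,v)\}$$

integrates to one in each argument, and $c_\mu$ is unique. This is the solvability of the Schrödinger system for a kernel bounded away from zero and infinity; see Carlier and Laborde (2020). The $\mu$-measure of a rectangle is the log odds ratio of $c_\mu$ at its four corners. Put

$$\mathcal C_{\rm bv}=\{c_\mu:|\mu|\le M\},\qquad\mathcal C_{\rm mon}=\{c_\mu:|\mu|\le M,\ \mu\ge0\text{ or }\mu\le0\}.$$

Members of $\mathcal C_{\rm mon}$ have a monotone likelihood ratio, in either direction, and odds ratios at most $e^M$. Below, $\mathcal C$ is either class and the CLF is the corresponding version. Positive constants $C$ and $\kappa$ depend only on $M$ and may change from line to line.

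Let $\ell_j(c)=\sum_i\log c(U_{ij},V_i)$. Let $\Delta_j$ be the sum of the Kolmogorov distances of the samples $(U_{ij})_i$ and $(V_i)_i$ from the uniform law. The following lemma shows that the CLF responds to any dependence that the CKF detects, and that the use of ranks costs only $O_P(1)$ in log likelihood.

**Lemma 2.1.** *For every sample without ties:*

1. *$\hat\Lambda_j\ge nD_{kl}^2/\{4k(n-k)\}$ for $1\le k,l<n$. Consequently $\hat\Lambda_j\ge n(\hat K_j-1/n)^2/(4\pi^2)$.*
2. *$|\hat\Lambda_j-\sup_{c\in\mathcal C}\ell_j(c)|\le Cn\Delta_j^2$.*

## 3 The Sure Screening Property

Call an active variable *weak* if $K_j<A\sqrt{t/n}$, where $A$ is an absolute constant fixed in Appendix B. Let $S_w$ be the set of weak active variables.

**Assumption 3.1.** *There is a set $S\supseteq S^*$ with $|S|\le\min(d_n,n)$ such that each $X_j$, $j\notin S$, is independent of $Y$. For each $j\in S_w$, the pair $(U_j,V)$ has a density $c_j\in\mathcal C$.*

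Nothing else is required of the other active variables or of the dependence among covariates.

To define the competitors, let $j\in S_w$ and let $P^{(j)}$ have density $e^{-\ell_j(c_j)}$ with respect to the law of the data. Under $P^{(j)}$, the variable $X_j$ is independent of $Y$, and the law of the other covariates given $(X_j,Y)$ is unchanged. A selection rule $\tilde S$, *which may use the true model*, is called *fair* if

$$P^{(j)}(j\in\tilde S)\le2d_n/p\qquad\text{for all }j\in S_w.$$

Every rule that applies a marginal test of independence of level $2d_n/p$ to each variable is fair. Suppose next that the covariates are conditionally independent given $Y$ and have a common marginal law. Then every rule, marginal or joint, that treats them symmetrically and selects at most $d_n$ of them is fair. Indeed, $X_j$ and the $p-|S|\ge p/2$ noise variables are exchangeable under $P^{(j)}$ when $t\ge3$.

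Define

$$\Gamma_n=P\{\ell_j(c_j)\ge t\text{ for all }j\in S_w\},\qquad\varepsilon_n=\begin{cases}t^{-1/6}\{\log(en/t)\}^{4/3}\log t,&\mathcal C=\mathcal C_{\rm mon},\\ t^{-1/2}n^{1/3}\log n,&\mathcal C=\mathcal C_{\rm bv}.\end{cases}$$

**Theorem 3.2.** *Under Assumption 3.1, when $3\le t\le n$, every fair rule $\tilde S$ satisfies*

$$P(S^*\subseteq\tilde S)-C\varepsilon_n\sqrt{\log(2d)}\ \le\ \Gamma_n\ \le\ P\{S^*\subseteq\hat S(d_n)\}+C\varepsilon_n\sqrt{\log(2d)}.$$

Let $I(c)$ and $\sigma^2(c)$ be the mean and variance of $\log c$ under $c$, so that $I(c)$ is the mutual information. With a single weak variable, of density $c\ne1$, the Berry–Esseen theorem (or Chebyshev's inequality if $nI(c)\le t/4$) gives

$$\Gamma_n=\Phi\Big(\frac{nI(c)-t}{\sqrt n\,\sigma(c)}\Big)+O(t^{-1/2}).$$

This has the form of the normal approximation for decoding over a known channel (Polyanskiy, Poor and Verdú, 2010).

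To show that $\varepsilon_n$ cannot be improved, consider the *single-signal model*. All marginals are uniform, and the active index $J$ is uniform on $\{1,\dots,p\}$. The pair $(X_J,Y)$ has density $c$. The other covariates are independent of this pair and of each other. Let $\Gamma^{\rm or}(c)$ be the largest value of $P_c(J\in\tilde S)$ over all rules with $|\tilde S|\le d_n$. The minimax loss is

$$\mathcal L_n(\mathcal C)=\inf_{|\tilde S|\le d_n}\ \sup_{c\in\mathcal C}\{\Gamma^{\rm or}(c)-P_c(J\in\tilde S)\}.$$

These rules may be randomized, and need not be marginal or based on ranks.

**Theorem 3.3.** *In the single-signal model, the following hold.*

1. *There is $t_0=t_0(M)$ such that, for $t_0\le t\le n/t_0$,*
$$\kappa\min(1,\varepsilon_n)\le\mathcal L_n(\mathcal C)\le C\min(1,\varepsilon_n).$$
*The CLF attains the upper bound.*
2. *If $t\to\infty$, $t=o(n)$ and $\varepsilon_n\to\infty$, then $\mathcal L_n(\mathcal C)\to1$.*
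3. *If $t\to\infty$ and $t=o(n)$, the minimax loss over all copula densities with a monotone likelihood ratio tends to one.*

For $\mathcal C_{\rm mon}$, the rate $\varepsilon_n$ tends to zero or infinity according as $t/\{(\log n)^8(\log\log n)^6\}$ tends to infinity or zero. For $\mathcal C_{\rm bv}$, the same holds with $t/\{n^{2/3}(\log n)^2\}$. This gives the table in Section 1.

The proofs explain the thresholds. Not knowing $c$ costs a log likelihood of order $\varepsilon_n\sqrt t$, while the oracle's own log likelihood fluctuates on the scale $\sqrt t$. Screening is lossless when the cost is small compared with the fluctuation.

## 4 An example and comparisons

### 4.1 A toy example

Kim and Shin (2017) illustrate the CKF with $Y=\beta X+\epsilon$, where $X$ and $\epsilon$ are independent standard normal variables. The copula has unbounded odds ratios, but our results still apply.

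**Corollary 4.1.** *Use this copula in the single-signal model, with $(\log n)^8(\log\log n)^6\ll t\ll n/(\log n)^2$.*

1. *The monotone CLF is lossless uniformly over $\beta\in\mathbb R$.*
2. *If $n\beta^2/t\to\lambda\in(2,\pi)$, the sure screening probability tends to one for the monotone CLF and to zero for the CKF.*

### 4.2 Comparison to other results

At a fixed level, no test approaches the Neyman–Pearson envelope in all directions of a nonparametric model (Janssen, 2000). That it can do so at a vanishing level is the classical phenomenon of vanishing shortcoming. It is known for multinomial and finite dimensional exponential families (Oosterhoff and van Zwet, 1972; Kallenberg, 1978), and for data-driven smooth tests along suitable sequences of alternatives (Inglot, Kallenberg and Ledwina, 1998).

For independence, Groeneboom, Lepage and Ruymgaart (1976) obtain the best Bahadur slope with rank tests. Drton, Han and Shi (2020) and Berrett, Kontoyiannis and Samworth (2021) obtain optimal separation rates. Qin (2026) aggregates Bernoulli likelihood ratios over cut points, whereas (2) fits one joint likelihood. To our knowledge, no earlier work gives the order of the minimax shortcoming for an infinite dimensional class of dependence structures, or the level at which it passes from one to zero.

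## 5 Discussions

The proofs also apply to a single test of independence at level $e^{-t}$, where $t\to\infty$ and $t=o(n)$. The rank test based on (2) is asymptotically uniformly most powerful over $\mathcal C$ when $\varepsilon_n\to0$, and otherwise no test is.

Three limitations remain. We require noise variables to be independent of $Y$, whereas Kim and Shin (2017) allow them a small positive $K_j$. The bound $M$ is fixed, and our constants grow quickly with it; Theorem 3.3 shows that some restriction is unavoidable. Finally, the thresholds are asymptotic and the CLF costs more to compute than the CKF. We make no claim about their relative performance in small samples.

## A Proof of Lemma 2.1

We drop the index $j$ when only one covariate is involved. Write $\|\cdot\|$ for the $L^2$ norm on the unit square, and $\Pi$ for the orthogonal projection whose kernel is the space of additive functions $f(u)+g(v)$. Let $\mathcal H=\{F_\nu:|\nu|\le1\}$, where $\nu$ ranges over signed measures on $[0,1]^2$.

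We first show that $c=c_\mu$ and $c'=c_{\mu'}$ in $\mathcal C_{\rm bv}$ satisfy

$$|\log c|\le M,\qquad\log c\in4M\mathcal H,\qquad c\in e^{4M}\mathcal H,\tag{A.1}$$

$$\|\Pi F_{\mu-\mu'}\|\le\|\log c-\log c'\|\le e^{2M}\|\Pi F_{\mu-\mu'}\|,\tag{A.2}$$

$$I(c)\asymp\sigma^2(c)\asymp\|\log c\|^2,\qquad1-\textstyle\int\sqrt{cc'}\asymp\|\log c-\log c'\|^2.\tag{A.3}$$

The products $c(u,v)c(u',v')$ and $c(u,v')c(u',v)$ are within a factor $e^M$ of each other. Integrating over $(u',v')$ gives $|\log c|\le M$. Since $e^{-f(u)}=\int e^{g(v)+F_\mu(u,v)}dv$, the increment $|f(u')-f(u)|$ is at most the variation of $\mu$ on $(u,u']\times[0,1]$. Hence $f$, and likewise $g$, is right-continuous with variation at most $M$. Together with $|\log c(0,0)|\le M$, this gives $\log c\in4M\mathcal H$. The class $\mathcal H$ is closed under products, as one sees by pushing a product measure forward under the coordinatewise maximum. The exponential series then completes (A.1).

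The first inequality in (A.2) holds because $\Pi\log c=\Pi F_\mu$. For the second, $c-c'$ is orthogonal to additive functions, so

$$e^{-M}\|\log c-\log c'\|^2\le\langle c-c',\log c-\log c'\rangle=\langle c-c',\Pi F_{\mu-\mu'}\rangle\le e^M\|\log c-\log c'\|\,\|\Pi F_{\mu-\mu'}\|.$$

Finally, $\sigma^2(c)\ge e^{-M}\|\Pi\log c\|^2\ge\kappa\|\log c\|^2$ by (A.2). The rest of (A.3) follows by comparing integrands, using $I(c)=\int(c\log c-c+1)$ and $1-\int\sqrt{cc'}=\frac12\int(\sqrt c-\sqrt{c'})^2$.

*Part 1.* Put $s=k(n-k)/n$, so that $|D_{kl}|\le s$. Take $\theta(a,b)=w(1\{a\le k\}-k/n)1\{b\le l\}$ with $w=D_{kl}/(2s)$. This choice is feasible, sums to zero and is bounded by one. As $e^x\le1+x+x^2$ for $|x|\le1$, we get $\hat\Lambda\ge wD_{kl}-w^2s=D_{kl}^2/(4s)$. The second claim follows from $\sum_{k=1}^{n-1}\{k(n-k)\}^{-1/2}\le\pi$.

*Part 2.* Let $u_a$ and $v_b$ be the order statistics, put $c_{ab}=c(u_a,v_b)$, and denote averages by dots. Let $\xi_1$ and $\xi_2$ be the two marginal empirical measures minus the uniform law. Every section of $c$ integrates to one, so $c_{a\cdot}-1=\int c(u_a,v)\,d\xi_2(v)$ and $c_{\cdot\cdot}-1=\iint c\,d\xi_1d\xi_2$. By (A.1),

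$$|c_{a\cdot}-1|+|c_{\cdot b}-1|\le C\Delta,\qquad|c_{\cdot\cdot}-1|\le C\Delta^2.$$

The choice $\theta(a,b)=\log c_{ab}$ is feasible in (2), and gives $\hat\Lambda\ge\ell(c)-Cn\Delta^2$.

Conversely, take any feasible $\theta$. By continuity we may assume that $w$ is rational. Let $\mu$ put mass $w_{kl}$ at a rational point of $(u_k,u_{k+1})\times(v_l,v_{l+1})$, and let $c=c_\mu\in\mathcal C$. Then $\psi(a,b)=\theta(a,b)-\log c_{ab}$ is additive. Hence $\sum_i\psi(R_{ij},R_{i0})=n^{-1}\sum_{a,b}q_{ab}\psi(a,b)$ for any positive matrix $q$ whose row and column averages equal one. Since $q\theta-e^\theta\le q\log q-q$, the objective in (2) exceeds $\ell(c)$ by at most

$$\frac1n\sum_{a,b}q_{ab}\log\frac{q_{ab}}{c_{ab}}\le n(1-c_{\cdot\cdot})+\frac1n\sum_{a,b}\frac{(q_{ab}-c_{ab})^2}{c_{ab}}.$$

If $\Delta$ is below a small constant, take $q_{ab}=c_{ab}-c_{a\cdot}-c_{\cdot b}+c_{\cdot\cdot}+1$, which is then positive. Otherwise take $q_{ab}=1$. In both cases the bound is at most $Cn\Delta^2$. ∎

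This upper bound uses only the countable subclass $\mathcal C^0\subset\mathcal C$ generated by finitely many rational masses at rational points. We also record that the Dvoretzky–Kiefer–Wolfowitz inequality gives, under any joint law,

$$P(n\Delta^2>x)\le4e^{-x/2}.\tag{A.4}$$

## B Proof of Theorem 3.2

Put $r=\varepsilon_n\sqrt t$ and $L=\log(en/t)$. We always have $r\ge t^{1/3}$. By enlarging $C$, we may therefore assume throughout this appendix that $\varepsilon_n\le1$ and that $t$ exceeds any given constant. Then

$$\log^2n\le Cr,\qquad\{(\log n)^5/t\}^{1/4}\le C\varepsilon_n,\qquad ne^{-\kappa r}\le C\varepsilon_n.\tag{B.1}$$

The first two bounds are immediate unless $\mathcal C=\mathcal C_{\rm mon}$ and $t\le\sqrt n$. In that case they follow from $L\ge\frac12\log n$ and $t\ge L^8$. The third follows from the first and $\varepsilon_n\ge t^{-1/6}\ge r^{-1/2}$.

*Noise variables.* By Lemma B.1 below, there is $\tau=t+Cr$ such that the expected number of $j\notin S$ with $\hat\Lambda_j\ge\tau$ is at most $d_ne^{-r}$. We may assume $\tau+r\le3t/2$. The probability that this number exceeds $d_n-|S|$ is at most

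$$\frac{d_ne^{-r}}{d_n-|S|+1}\le ne^{-r}.$$

Outside this event, every variable with $\hat\Lambda_j\ge\tau$ is selected.

*Active variables that are not weak.* By (1) and $\int_0^1\{u(1-u)\}^{-1/2}du<4$, there is $(u,v)$ such that, with $m=nu(1-u)$,

$$(A/4)\sqrt{mt}\le n|P(U_j\le u,V\le v)-uv|\le m.$$

In particular $m\ge t$ if $A\ge4$. Let $k=\#\{i:U_{ij}\le u\}$ and $l=\#\{i:V_i\le v\}$. Then

$$D_{kl}=\sum_i(1\{U_{ij}\le u\}-u)1\{V_i\le v\}-(k-nu)l/n.$$

The sum and $k$ each have variance at most $m$. By Bernstein's inequality, with probability at least $1-4e^{-t}$ both are within $3\sqrt{mt}$ of their means. Then $|D_{kl}|\ge(A/4-6)\sqrt{mt}$ and $k(n-k)/n\le4m$. With $A=48$, Lemma 2.1 gives $\hat\Lambda_j\ge2t\ge\tau$.

*Weak active variables.* By Lemma 2.1 and (A.4), $\hat\Lambda_j\ge\ell_j(c_j)-r$ for all $j\in S_w$, except with probability $4ne^{-\kappa r}$. Let $\ell_*=\min_{j\in S_w}\ell_j(c_j)$, with $\ell_*=\infty$ if $S_w$ is empty. The three steps and (B.1) give

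$$P\{S^*\subseteq\hat S(d_n)\}\ge P(\ell_*\ge\tau+r)-C\varepsilon_n.$$

For a fair rule, $P\{j\in\tilde S,\ \ell_j(c_j)<t-r\}\le e^{t-r}P^{(j)}(j\in\tilde S)\le2e^{-r}$. Hence

$$P(S^*\subseteq\tilde S)\le P(\ell_*\ge t-r)+C\varepsilon_n.$$

It remains to show that $P(t-r\le\ell_*\le\tau+r)\le C\varepsilon_n\sqrt{\log(2d)}$. If $nI(c_j)\le t/4$ for some $j\in S_w$, then (A.3) and Chebyshev's inequality bound this probability by $C/t$. Otherwise $n\sigma^2(c_j)\ge\kappa t$ for all $j\in S_w$, and the standardized summands of $\ell_j(c_j)$ are bounded by $b=C\sqrt{n/t}$. We use two known results for centered vectors of dimension at most $d$ with unit coordinate variances.

- For i.i.d. vectors with coordinates bounded by $b$, the normalized sum and its Gaussian analogue give every rectangle the same probability up to $C\{b^2\log^5(2dn)/n\}^{1/4}$ (Chernozhukov et al., 2022, Theorem 2.1).
- For a Gaussian vector $G$, $P(G_j\ge y_j\ \forall j)-P(G_j>y_j+z\ \forall j)\le Cz\sqrt{\log(2d)}$ for all $y$ and $z>0$ (Nazarov, 2003).

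The first error is at most $C\varepsilon_n$ by (B.1). The second bound applies with $z=Cr/\sqrt t=C\varepsilon_n$. This proves the theorem, given Lemma B.1. ∎

Write $P_0$ and $E_0$ for probability and expectation under independence.

**Lemma B.1.** *For $x\le2t$, we have $P_0(\hat\Lambda\ge x)\le e^{-x+Cr}$.*

The proof needs two further lemmas. Let $N(\gamma,\mathcal F)$ be the least number of sets of $L^2$ diameter at most $\gamma$ that cover $\mathcal F$. Put $h(x)=x\log^{3/2}(ex)$ for $x\ge1$, so that $h(xy)\le h(x)h(y)$. Blei, Gao and Li (2007) proved that the class $\mathcal D$ of probability distribution functions on $[0,1]^2$ satisfies

$$\log N(\gamma,\mathcal D)\asymp h(1/\gamma)\qquad\text{as }\gamma\to0.\tag{B.2}$$

Splitting a measure into its positive and negative parts gives $\log N(\gamma,\mathcal H)\le Ch(1/\gamma)$ for $0<\gamma\le1$.

**Lemma B.2.** *For $s\ge t$, let $\mathcal F_s=\{\log c:c\in\mathcal C^0,\ n\|\log c\|^2\le s\}$ and $\eta^2=sr/(nt)$. Then $\log N(x\eta,\mathcal F_s)\le Cr\,h(1/x)$ for $0<x\le1$.*

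*Proof.* For $\mathcal C_{\rm bv}$, use (A.1), $\eta\ge\sqrt{r/n}$ and $h(\sqrt{n/r})\le Cr$.

For $\mathcal C_{\rm mon}$ we localize on dyadic blocks, an idea used for monotone regression by Fang, Guntuboyina and Sen (2021). Fix an integer $k\ge2$. Split $(0,1/2]$ into the intervals $(2^{-i-1},2^{-i}]$ of levels $i=1,\dots,k-1$ and the interval $(0,2^{-k}]$ of level $k$. Split $(1/2,1)$ symmetrically. This gives $4k^2$ blocks $B=B_1\times B_2$. For a block with levels $(i_1,i_2)$, put $a_B=2^{-i_1-i_2}$. Call it *inner* if $i_1,i_2<k$.

Let $\chi_y(u)=1\{u\ge y\}-1\{y\le1/2\}$ and $G_{\nu,B}(u,v)=\int_B\chi_y(u)\chi_z(v)\,d\nu(y,z)$. Then $\Pi F_\nu=\Pi\sum_BG_{\nu,B}$. The function $G_{\nu,B}$ is supported on a corner rectangle of area $a_B$. There, up to sign, reflection and rescaling, it equals the distribution function of $\nu|_B$ almost everywhere. We claim that, with an absolute constant,

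$$\|\Pi F_\nu\|^2\le C\sum_B\|G_{\nu,B}\|^2.\tag{B.3}$$

For an interval $B_1$ of level $i$, let $\mathcal E(B_1)\subset L^2(0,1)$ consist of the functions that are supported within $2^{-i}$ of the nearer endpoint of $[0,1]$ and, if $i<k$, are constant within $2^{-i-1}$ of it. Then $G_{\nu,B}\in\mathcal E(B_1)\otimes\mathcal E(B_2)$. Spaces on opposite sides of $1/2$ are orthogonal. Unit vectors on the same side, of levels $i<i'$, have inner product at most $2^{(i+1)/2}2^{-i'/2}$ in absolute value. This bounds the norm of the product of the two projections, and such norms multiply under tensor products. Therefore

$$|\langle G_{\nu,B},G_{\nu,B'}\rangle|\le2\cdot2^{-(|i_1-i_1'|+|i_2-i_2'|)/2}\|G_{\nu,B}\|\,\|G_{\nu,B'}\|.$$

The coefficients have bounded row sums, which proves (B.3).

In the other direction, $\mu\ge0$ implies

$$\|\Pi F_\mu\|^2=\iint(y\wedge y'-yy')(z\wedge z'-zz')\,d\mu(y,z)\,d\mu(y',z')\ge\frac1{16}\sum_{B\text{ inner}}\mu(B)^2a_B.\tag{B.4}$$

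Indeed, $y\wedge y'-yy'$ is nonnegative, and is at least $2^{-i}/4$ when $y$ and $y'$ lie in the same interval of level $i<k$.

Now let $\delta=\sqrt{s/n}$, and choose $k\le CL$ with $2^{-k}\le\delta^2$. It suffices to treat $\mu\ge0$, as the case $\mu\le0$ is identical. If $\log c_\mu\in\mathcal F_s$, then $\sum_B\mu(B)^2a_B\le(16+M^2)\delta^2$. Here we use (A.2) and (B.4) for the inner blocks, and $a_B\le\delta^2$ for the others. The positive integers

$$m_B=1+\lfloor k^2\mu(B)^2a_B/\delta^2\rfloor$$

thus sum to at most $Ck^2$, so there are at most $e^{Ck^2}$ possible vectors $(m_B)$.

Fix this vector and $0<\gamma\le1$. By the entropy bound for $\mathcal H$, the possible functions $G_{\mu,B}$ fall into $e^{Ch(1/\gamma)}$ sets of diameter $\gamma\delta\sqrt{m_B}/k$. If $\mu$ and $\mu'$ fall into the same set for every block, then (A.2) and (B.3) give $\|\log c_\mu-\log c_{\mu'}\|\le C\gamma\delta$. Hence $\log N(\gamma\delta,\mathcal F_s)\le CL^2h(1/\gamma)$. Take $\gamma=x\sqrt{r/t}$ and use $L^2h(\sqrt{t/r})\le CL^2\sqrt{t/r}\,(\log t)^{3/2}=Cr$. ∎

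**Lemma B.3.** *Let $\mathcal F\subseteq\mathcal F_s$ have diameter at most $\eta$, let $\log c'\in\mathcal F$, and put $W=\sup_{\log c\in\mathcal F}\{\ell(c)-\ell(c')\}$. Then $E_{c'}e^{2W}\le e^{Csr/t}$.*

*Proof.* Let $\mathcal G=\mathcal F-\log c'\subset8M\mathcal H$ and $Z_i=(U_i,V_i)$. Each $g\in\mathcal G$ has $E_{c'}g\le0$. Hence $W\le T$, where $T=\sup_g\sum_i\{g(Z_i)-E_{c'}g\}$.

We use the symmetrization inequalities and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections 2.2–2.3). Let $\mathcal R_m(c)=E\sup_g|\sum_{i\le m}e_ig(Z_i)|$ for a sample from $c$ and independent random signs $e_i$. Then $E_{c'}T\le2\mathcal R_n(c')$.

The uniform law is a mixture in which $c'$ has weight $e^{-M}$. So a uniform sample of size $m=\lceil e^Mn\rceil$ contains at least $n$ draws from $c'$ with probability at least $1/2$. By Jensen's inequality, deleting the other draws cannot increase the conditional Rademacher average. Thus $\mathcal R_n(c')\le2\mathcal R_m(1)$. Desymmetrization gives

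$$\mathcal R_m(1)\le2E_0\sup_g\Big|\sum_{i\le m}\Big\{g(Z_i)-\int g\Big\}\Big|+\sqrt m\,\eta.$$

By Tusnády (1977) and Castelle and Laurent-Bonvalot (1998), the centered counts of the rectangles $[y,1]\times[z,1]$ can be coupled with $\sqrt m$ times a pinned Brownian sheet, so that the maximal error exceeds $(C\log m+x)\log m$ with probability at most $Ce^{-\kappa x}$. Each $g$ is a mixture of indicators of these rectangles with total weight at most $8M$. Passing to the Gaussian process therefore costs at most $C\log^2n$ in expectation. Its increments have variance at most $\|g-g'\|^2$. Dudley's bound, Lemma B.2 and (B.1) now give

$$E_{c'}T\le C\sqrt{nr}\,\eta\int_0^1\sqrt{h(1/x)}\,dx+C\log^2n\le Csr/t.$$

For centered summands bounded by $b$, with variance at most $v$, the inequality of Bousquet (2002) states that

$$\log Ee^{\lambda(T-ET)}\le(nv+2bET)\,b^{-2}(e^{\lambda b}-1-\lambda b),\qquad\lambda\ge0.$$

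Apply it with $\lambda=2$, $b=4M$ and $v=e^M\eta^2$. ∎

*Proof of Lemma B.1.* We cover the class and change measure on each piece, as in bounds on minimax regret (Cesa-Bianchi and Lugosi, 2001). By Lemma B.2, $\mathcal F_s$ splits into $e^{Cr}$ pieces of diameter at most $\eta$. On each piece $W\ge0$, so $E_0e^{\ell(c')+W}\le E_{c'}e^{2W}$. Therefore

$$E_0\sup_{\mathcal F_s}e^{\ell(c)}\le e^{Csr/t}.\tag{B.5}$$

Split $\mathcal F_s\setminus\mathcal F_{s/2}$ in the same way. On each piece, Hölder's inequality and (A.3) give

$$E_0e^{\{\ell(c')+W\}/2}\le(E_{c'}e^{2W})^{1/4}\Big(\int\sqrt{c'}\Big)^{n/2}\le e^{Csr/t-\kappa s}.$$

Since $r/t\le t^{-1/2}$ is small, the supremum of $\ell(c)$ over this shell is nonnegative with probability at most $e^{-\kappa s/2}$. Choose $s_0=Ct$ so that these probabilities, for $s=2s_0,4s_0,\dots$, sum to at most $e^{-2t}$. With (B.5) at $s_0$, we obtain

$$P_0\Big\{\sup_{c\in\mathcal C^0}\ell(c)\ge x\Big\}\le e^{-x+Cr},\qquad x\le2t.$$

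Under $P_0$ the ranks are independent of the order statistics, so $\hat\Lambda$ is independent of $\Delta$. By (A.4), $P_0(n\Delta^2\le5)\ge1/2$. Lemma 2.1 therefore gives

$$P_0(\hat\Lambda\ge x)\le2P_0(\hat\Lambda\ge x,\ n\Delta^2\le5)\le2P_0\Big\{\sup_{c\in\mathcal C^0}\ell(c)\ge x-C\Big\}.\qquad∎$$

## C Proof of Theorem 3.3

Relabeling the covariates at random makes any rule symmetric, and hence fair, without changing $P_c(J\in\tilde S)$. The upper bound thus follows from Theorem 3.2. (For $c=1$, the loss is at most $e^{-t}$.) The lower bounds use the following lemma, which adapts the idea behind the redundancy-capacity theorem (Merhav and Feder, 1995).

**Lemma C.1.** *Let $a>0$. Suppose that a family of at least $e^{4a}$ copula densities satisfies $(\int\sqrt{cc'})^n\le e^{-5a}$ for distinct members, and $P_c\{|\ell(c)-t-2a|\le a\}\ge q$ for every member. Then every rule loses at least $q-3e^{-a}$ at some member.*

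*Proof.* Rank the variables by $\ell_j(c)$. A noise variable reaches $t+a$ with probability at most $e^{-t-a}$. By Markov's inequality, every copula density $c$ satisfies

$$\Gamma^{\rm or}(c)\ge P_c\{\ell(c)\ge t+a\}-e^{-a}.\tag{C.1}$$

Given a rule, let $\varphi$ be the conditional probability of $J\in\tilde S$ given the sample of $(X_J,Y)$. This function does not depend on $c$, and $E_0\varphi\le d_n/p=e^{-t}$.

Keep $\lceil e^{4a}\rceil$ members of the family. Let $\Omega_c$ be the event that $c$ has strictly the largest likelihood among them. Since $P_c\{\ell(c')\ge\ell(c)\}\le(\int\sqrt{cc'})^n$, we have $P_c(\Omega_c)\ge1-e^{-a}$. The events $\Omega_c$ are disjoint, so some $c$ has $E_0(\varphi1_{\Omega_c})\le e^{-t-4a}$. For this $c$,

$$P_c(J\in\tilde S)\le P_c\{\ell(c)>t+3a\}+e^{-a}+e^{t+3a}e^{-t-4a}.$$

Subtract this from (C.1). ∎

Keep the notation $r=\varepsilon_n\sqrt t$, now without assuming $\varepsilon_n\le1$. Put $\bar r=\min(r,t^{2/3})\ge t^{1/3}$.

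**Lemma C.2.** *Let $t_0\le t\le n/t_0$ with $t_0$ large, and let $s\in[t,2t]$. There are at least $e^{\kappa\bar r}$ members of $\mathcal C$ with $nI(c)=s$, any two of which satisfy $(\int\sqrt{cc'})^n\le e^{-\kappa\bar r}$.*

*Proof.* Let $\delta=\sqrt{t/n}$, and let $\kappa_0$ be a small constant chosen below. We first construct at least $e^{\kappa\bar r}$ measures, nonnegative in the monotone case, such that

$$|\mu|\le\kappa_0,\qquad\|\Pi F_\mu\|\asymp\delta,\qquad\|\Pi F_{\mu-\mu'}\|\ge\kappa\sqrt{\bar r/n}\quad(\mu\ne\mu').\tag{C.2}$$

The constants in the middle relation will be absolute.

For $F\in\mathcal D$, the function $F-\Pi F$ is a sum of a bounded constant and two bounded monotone functions of one variable. Such functions have entropy $O(1/\gamma)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). So (B.2) also holds for $\Pi\mathcal D$. For small $\gamma$, there are thus $N_\gamma\ge e^{\kappa h(1/\gamma)}$ probability measures $\nu$ whose functions $\Pi F_\nu$ are $\gamma$-separated. Mass on the boundary of the square does not affect $\Pi F_\nu$, so we may move it to $(1,1)$.

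*The monotone case.* Take $\gamma=\sqrt{\bar r/t}\le t^{-1/6}$ and

$$k=\Big\lfloor\min\Big\{\tfrac14\log_2(n/t),\ t^{1/4}(\log t)^{-3/4}\Big\}\Big\rfloor\ge1,\qquad\text{so that}\quad\bar r\asymp t^{1/3}k^{4/3}\log t.$$

Use the $k^2$ inner blocks in $(0,1/2]^2$ of the dyadic partition with parameter $k+1$. On each block $B$, place an affine copy of one of the $N_\gamma$ measures, scaled to have mass $\delta/(k\sqrt{a_B})$. The resulting measure has $|\mu|\le C\delta2^k\le C\sqrt\delta\le\kappa_0$. Also $\sum_B\mu(B)^2a_B=\delta^2$, so (B.3) and (B.4) give $\|\Pi F_\mu\|\asymp\delta$.

A greedy choice gives at least $N_\gamma^{k^2/2}2^{-k^2}\ge N_\gamma^{k^2/4}$ assignments, any two of which differ on at least half of the blocks. The logarithm of this number is at least $\kappa k^2\sqrt{t/\bar r}\,(\log t)^{3/2}\asymp\bar r$.

On a block $B$, the function $\Pi F_{\mu-\mu'}$ differs by an additive function from the distribution function of $(\mu-\mu')|_B$. The block has area $a_B/4$. If the assignments differ on $B$, it therefore contributes at least $\mu(B)^2(a_B/4)\gamma^2$ to $\|\Pi F_{\mu-\mu'}\|^2$. The total is at least $\delta^2\gamma^2/8=\bar r/(8n)$, which proves (C.2).

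*The general case.* Take $\gamma=\sqrt{r/n}$, so that $N_\gamma\ge e^{\kappa r}$. By (B.2), $\sqrt{N_\gamma}$ sets of diameter $C\gamma$ cover $\Pi\mathcal D$ if $C$ is large. One of them contains at least $\sqrt{N_\gamma}$ of our functions $\Pi F_\nu$. Discard boundary masses from these measures, fix one of them as $\nu_0$, and set

$$\mu=\delta\,\nu_*+(\kappa_0/4)\sqrt{\bar r/r}\,(\nu-\nu_0),$$

where $\nu_*$ is the unit mass at $(1/2,1/2)$. Under $\Pi F$, the first term has norm $\delta/4$ and the second has norm at most $C\sqrt{\bar r/n}\le Ct^{-1/6}\delta$. Again (C.2) holds.

*Matching the information.* By (A.2) and (A.3), $nI(c_{\lambda\mu})$ is continuous and of order $\lambda^2t$ for $0\le\lambda\le M/\kappa_0$, with constants free of $\kappa_0$. If $\kappa_0$ is small, each $\mu$ therefore has a $\lambda_\mu\asymp1$ with $nI(c_{\lambda_\mu\mu})=s$. A fraction at least $\kappa/t$ of the values $\lambda_\mu$ lie in one interval of length $1/t$. Since $\bar r\ge t^{1/3}$, this leaves at least $e^{\kappa\bar r}$ measures. For any two of them,

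$$\|\Pi F_{\lambda_\mu\mu-\lambda_{\mu'}\mu'}\|\ge\kappa\sqrt{\bar r/n}-C\delta/t\ge(\kappa/2)\sqrt{\bar r/n}.$$

The lemma follows from (A.2) and (A.3). ∎

*Parts 1 and 2.* Apply the two lemmas with $a$ a small constant multiple of $\bar r$, and $s=t+2a$. Every member has $n\sigma^2(c)\asymp t$ and $|\log c|\le M$. The Berry–Esseen theorem gives

$$\mathcal L_n(\mathcal C)\ge2\Phi\{\kappa\min(\varepsilon_n,t^{1/6})\}-1-Ct^{-1/2}.$$

Both parts follow, because $\varepsilon_n\ge t^{-1/6}$.

*Part 3.* Along subsequences with $t\le(\log n)^7$, Part 2 applies to $\mathcal C_{\rm mon}$. So assume $t>(\log n)^7$.

For $m\le n/6$ and $\omega\in\{0,1\}^m$, divide $[0,3m/n]$ into $m$ equal intervals. Cut the $i$th interval at distance $(1+\omega_i)/n$ from its left end. Keep $(3m/n,1]$ as one further piece. Let $c_\omega(u,v)$ be the reciprocal length of the piece if $u$ and $v$ lie in the same piece, and zero otherwise. This copula density has a monotone likelihood ratio: if $u<u'$, $v<v'$ and $c_\omega(u,v')c_\omega(u',v)>0$, then all four points lie in one piece.

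Each coordinate in which $\omega$ and $\omega'$ differ contributes $5/2-\sqrt2>1$ to $n(1-\int\sqrt{c_\omega c_{\omega'}})$. The Varshamov–Gilbert bound gives $2^{m/8}$ words at mutual Hamming distance at least $m/8$. Moreover,

$$nI(c_\omega)=m\log n+2m\log(n/2)-(n-3m)\log(1-3m/n),$$

whose increments in $m$ are of order $\log n$.

Take $a=\kappa t/\log n$ with $\kappa$ small. Choose $m\asymp t/\log n$ such that $|nI(c_\omega)-t-2a|\le C\log n$. Then $n\sigma^2(c_\omega)\le Ct\log n$. By Chebyshev's inequality, Lemma C.1 applies with $q=1-C(\log n)^3/t\to1$. ∎

## D Proof of Corollary 4.1

By symmetry, assume $\beta\ge0$. Let $\rho=\beta/\sqrt{1+\beta^2}$, and let $c$ be the Gaussian copula density. Let $\phi$ be the standard normal density and $\phi_s$ the standard bivariate normal density with correlation $s$. Plackett's identity states that

$$P\{U\le\Phi(x),V\le\Phi(y)\}-\Phi(x)\Phi(y)=\int_0^\rho\phi_s(x,y)\,ds.\tag{D.1}$$

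*Part 1.* Put $b=\rho/(1-\rho^2)$. If $32b\log n>M$, then (D.1) with $y=0$ and $|x|\le1$ gives $K\ge\kappa\rho\ge\kappa/\log n$. For large $n$ the variable is not weak, and Theorem 3.2 applies with $\Gamma_n=1$.

Otherwise, write $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$. Let $[x]$ be $x$ clipped at $\pm\sqrt{8\log n}$. Up to additive functions, $\log c=bxy$ and $b[x][y]=F_\mu$, where $\mu\ge0$ and $|\mu|=32b\log n\le M$. Both $c$ and $c_\mu$ have uniform marginals, so the Cauchy–Schwarz inequality gives

$$\int(c-c_\mu)\log(c/c_\mu)=b\int(c-c_\mu)(xy-[x][y])\le4b\,\|x-[x]\|\le Cn^{-2}.$$

By Pinsker's inequality, the two laws of the data are within $Cn^{-1/2}$ in total variation. The claim follows from Theorem 3.3 applied to $c_\mu$.

*Part 2.* Here $\ell(c)$ has mean $\frac n2\log(1+\beta^2)\sim\lambda t/2$ and variance $n\rho^2=O(t)$. Since $\lambda>2$, (C.1) with $a=\sqrt t$ and Part 1 give the claim for the CLF.

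For the CKF, we first note that $E|\hat K-K|\le Cn^{-1/2}$ under any law. Indeed, condition on the $k$th order statistic of $X$, where $k<n$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the expected error of the Kolmogorov–Smirnov distance at that cut by $C\{k^{-1/2}+(n-k)^{-1/2}\}$. These errors average to $O(n^{-1/2})$. What remains is a mean of bounded i.i.d. terms with expectation $K$.

Put $k_0=\phi(0)\int_0^1\phi(\Phi^{-1}(u))/\{u(1-u)\}\,du<\infty$. For $s\le\rho$ we have $\phi_s(x,y)\le\phi(x)\phi(0)/\sqrt{1-\rho^2}$, so (D.1) gives $K\le k_0\beta$. Fix $\zeta>0$ with $(1+\zeta)^2\lambda/\pi<1-\zeta$, and put $z=(1+\zeta/2)k_0\beta$. As $\sqrt n\beta\to\infty$, the active variable has $\hat K<z$ with probability tending to one.

Now consider the copula density

$$c'(u,v)=2\Phi\{(1+\zeta)\beta\,\Phi^{-1}(u)\operatorname{sgn}(v-1/2)\}.$$

At $v=1/2$, its distribution function agrees with that of the Gaussian model with coefficient $(1+\zeta)\beta$. By (D.1) and Fatou's lemma, its score (1) is at least $\{1+\zeta-o(1)\}k_0\beta$. Taylor expansion gives $I(c')\sim(1+\zeta)^2\beta^2/\pi$ and $\sigma^2(c')=O(\beta^2)$. Under $c'$, the event $\{\hat K>z,\ \ell(c')\le(1-\zeta)t\}$ thus has probability tending to one. Changing measure, we obtain $P_0(\hat K>z)\ge\frac12e^{-(1-\zeta)t}$ for large $n$.

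The $p-1$ noise scores are i.i.d., and the expected number above $z$ is at least $d_ne^{\zeta t}/4$. With probability tending to one, more than $d_n$ of them exceed $z$, and the CKF discards the active variable. ∎
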